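# Vox Clamantis: The Limits of Pruning a Crowd with a Black-Box Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

When each teacher in a crowd labels only a few examples, a popular remedy for noise is to train a classifier, prune the teachers who disagree with it, and train again. We determine how far this idea can be pushed when training is a black box. We consider a target in a class of at most $e^d$ classifiers, and teachers who label $n$ examples each and flip labels at i.i.d. rates drawn from a known distribution with mean below $1/2$. For fixed $n$ and fixed accuracy, as $d\to\infty$, we find the worst-case number of labels, including the leading constant, needed by learners that reach the class through subexponentially many calls to weighted empirical risk minimization (ERM) or its Gibbs version. The matching algorithm uses $O(d)$ Gibbs calls. We also find the constant for learners tailored to the class. It is strictly smaller whenever $n\ge2$ and teachers differ in quality. The ratio is unbounded already for $n=2$, and can be of order $2^n/n$ even if no teacher is worse than a coin. For a random class, black-box pruning cannot improve the crowd until the sample is large enough for ERM to find the target with no pruning at all.

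## 1 Introduction

Labels collected over the Internet come from many teachers of uneven quality. Often each teacher contributes only a handful of labels, and no example is labeled twice. Dekel and Shamir [DS09] showed that such a crowd can still be cleaned. They train a classifier on all the data, grade each teacher against it, discard the teachers with poor grades, and retrain.

There is a circularity here. Grading teachers requires a reasonable classifier, while the purpose of grading is to obtain one. The analysis in [DS09] avoids the issue by letting the sample grow while the learning problem stays fixed. It returns when the sample size is comparable to the complexity of the class.

Dekel and Shamir close with two suggestions. One is to make more elaborate use of the existing training procedure, for instance by retraining without each teacher in turn. The other is to design learners specifically for crowds. We determine what each suggestion can achieve, in the worst case over finite classes that contain the target, for the uniform-noise teachers of their Corollary 2.

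The answer involves two kinds of mutual information. A training procedure scores a hypothesis by a sum over examples. We prove that, even with subexponentially many adaptive calls, such a procedure can extract only the information that a teacher's answers carry about each true label *separately*. A tailored learner extracts the information that they carry about the true labels *jointly*. The second quantity is larger, because the answers share one unknown error rate. Each quantity gives the exact leading constant in its model. The black-box upper bound uses the Gibbs form of training, and the lower bound covers both that form and ERM.

Sec. 2 describes the model. Sec. 3 states the results, and Sec. 4 contains the longer proofs. Sec. 5 evaluates the constants for two crowds, and Sec. 6 concludes.

### 1.1 Related Work

Our teachers follow the one-coin version of the Dawid–Skene model [DaS79]. Exact exponents are known for aggregating repeated labels [GLZ16], and the crowdsourced PAC learners of [ABHM17, HR19] also rely on repeated labels. Closest in setting is [KLA18], which alternates between grading and weighted retraining. Its guarantee is an upper bound, and requires the number of labels per teacher to grow logarithmically with the size of the crowd. For a single noisy teacher, see [AL88] and the information-theoretic lower bounds of [GH01]. We know of no earlier lower bound against pruning and retraining as a general method.

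Lower bounds for ERM oracles are known for online learning [HK16, Wu26], multicalibration [Oko26] and instance-optimal learning [DP26]. Our lower bound shares its outline with Wu's [Wu26]: decoy hypotheses meet every heavy halfspace, and the real run is compared with a run on the decoys alone. A similar comparison appears in [DP26]. The new ingredient is Lemma 7, which gives the sharp exponent for a target with dependent coordinates.

The contrast between separate and joint information is familiar from bit-interleaved modulation [CTB98] and mismatched decoding [SGSM20]. There the decoder uses one fixed metric, whereas our learner chooses exponentially many adaptively. The integral in Thm. 1 is an instance of the area theorem [AKtB04], combined with the standard extremality of erasure channels. Its comparison with a bottleneck parallels the relation between optimal and iterative decoding [MMU08]. Our algorithm combines exponential weights, analyzed in the spirit of [YB99], with multicalibration [HKRR18] and adaptive data analysis [BNS+16].

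## 2 Setting and Notation

Logarithms are natural. Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ with $\ln|\mathcal H|\le d$. An unknown $f\in\mathcal H$ gives the true labels, and instances are drawn i.i.d. from an unknown distribution $p$. The error of a classifier $g$ is $\Pr_p(g\ne f)$.

There are $k$ teachers, each labeling $n$ instances, for a total of $m=nk$ labels. Teacher $t$ has error rate $e_t$ and *reliability* $b_t=1-2e_t$. Its labels are $y_{t,i}=f(x_{t,i})z_{t,i}$, where, given the reliabilities and the instances, the signs $z_{t,i}$ are independent with means $b_t$. The sample $S$ records which teacher gave each label.

The reliabilities are i.i.d. from a distribution $F$ on $[-1,1]$. Write $\mu=\mathbb E b$ and $q=\mathbb E b^2$. **Throughout, we assume that $\mu>0$, that $F$ gives positive mass to $(-1,1)$, and that the learner knows $F$.**

A *tailored* learner knows $\mathcal H$. A *black-box* learner knows $\mathcal X$ and $d$, and reaches $\mathcal H$ only by calling a trainer. A call specifies a finitely supported $a:\mathcal X\to\mathbb R$. Writing $a\cdot h=\sum_x a(x)h(x)$, there are two kinds of call:

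- An *ERM call* returns a uniformly random maximizer of $a\cdot h$ over $\mathcal H$.
- A *Gibbs call* returns $h\in\mathcal H$ with probability proportional to $e^{a\cdot h}$. This is empirical risk minimization with entropic regularization.

Returned hypotheses can be evaluated anywhere. Both kinds of learner may randomize, compute without limit, and output any classifier.

On $\{\pm1\}$-valued hypotheses, every sum of per-example losses equals a constant minus some $a\cdot h$. Black-box learners therefore include all schemes that prune, reweight or relabel examples and then retrain over $\mathcal H$.

For $u\in[-1,1]$ and $v\in(-1,1)$, let $\mathrm{kl}(u,v)$ be the relative entropy between signs with means $u$ and $v$. Let $\kappa(u)=\mathrm{kl}(u,0)$. This function is even and convex, and $u^2/2\le\kappa(u)\le u^2$. For $g\in[-1,1]^n$ and $y\in\{\pm1\}^n$, define
$$Q(y|g)=\mathbb E_{b\sim F}\prod_{i=1}^n\frac{1+b\,g_iy_i}{2}.$$
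This is the law of a teacher's answers when the true labels are independent with means $g_i$. It is affine in each $g_i$, and is at least $Q_0=\mathbb E\,((1-|b|)/2)^n>0$.

## 3 Results

### 3.1 Relating Partial Knowledge and Information

A *hint* is a distribution $\nu$ on $[-1,1]$. It models the confidence values of a partly trained classifier. In the *$\nu$-experiment* we draw $\pi_1,\dots,\pi_n$ i.i.d. from $\nu$, then independent true labels $V_i$ with means $\pi_i$, and then a teacher's answers $Y\sim Q(\cdot|V)$. Define
$$\mathrm{err}(\nu)=\tfrac12\mathbb E(1-|\pi_1|),\qquad J(\nu)=I(V_1;Y\mid\pi),\qquad K(\nu)=\tfrac1nI(V;Y\mid\pi).$$
For $\varepsilon\in(0,1/2)$, our two rates are
$$R_{\rm bb}(\varepsilon)=\min_{\mathrm{err}(\nu)\ge\varepsilon}J(\nu),\qquad R_{\rm opt}(\varepsilon)=\min_{\mathrm{err}(\nu)\ge\varepsilon}K(\nu).$$
Each of $\mathrm{err},J,K$ is the integral of a continuous function against $\nu^{\otimes n}$. They are thus weakly continuous on a compact set, and the minima are attained.

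Let $\beta_i=\mathbb E[b\mid (\pi_j,Y_j)_{j\ne i}]$ be the teacher's grade on its other answers. The pair $(\pi_1,V_1)$ is independent of these answers and their hints, so
$$J(\nu)=\mathbb E[\kappa(\beta_1)-\kappa(\beta_1\pi_1)].\tag{1}$$

Now let $\kappa_j=\mathbb E\,\kappa(\mathbb E[b\mid z_1,\dots,z_j])$. In terms of Shannon entropy, $\kappa_j=\ln2-H(z_{j+1}\mid z_1,\dots,z_j)$. Hence $\kappa_j$ is nondecreasing in $j$, with $\kappa_0=\kappa(\mu)$. Put
$$\Gamma_j=\kappa_0+\dots+\kappa_{j-1},\qquad C(\eta)=\mathbb E\,\kappa_{\mathrm{Bin}(n-1,\,1-\eta)}.$$
In words, $C(\eta)$ is the information in one label when each of the teacher's other answers is checked with probability $1-\eta$.

**Theorem 1** *For every $\varepsilon\in(0,1/2)$,*
$$R_{\rm opt}(\varepsilon)=\int_0^{2\varepsilon}C(\eta)\,d\eta,\qquad 2\varepsilon\kappa(\mu)\le R_{\rm bb}(\varepsilon)\le\min_{2\varepsilon\le\eta\le1}\eta\,C(\eta)\le\kappa(\mu).$$

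**Proof:** Call a hint an *$\eta$-erasure* if it has mass $\eta$ at $0$ and the rest on $\{\pm1\}$. Its error is $\eta/2$. By Eq. (1), it has $J=\eta C(\eta)$, which gives the upper bounds on $R_{\rm bb}$. For any hint, convexity gives $\kappa(\beta_1\pi_1)\le|\pi_1|\kappa(\beta_1)$, so
$$J(\nu)\ge2\,\mathrm{err}(\nu)\,\mathbb E\kappa(\beta_1)\ge2\,\mathrm{err}(\nu)\,\kappa(\mu).\tag{2}$$

Next, $nK=H(Y|\pi)-H(z_1,\dots,z_n)$. We can generate $V_i$ in two steps: set $\pi'_i=\mathrm{sign}(\pi_i)$ with probability $|\pi_i|$ and $\pi_i'=0$ otherwise, then draw $V_i$ with mean $\pi'_i$. Then $H(Y|\pi)\ge H(Y|\pi')$, and $\pi'$ is an erasure with the same error. So it suffices to minimize $K$ over erasures.

For an $\eta$-erasure, $nK=\Gamma_n-\mathbb E\,\Gamma_{\mathrm{Bin}(n,1-\eta)}$. This vanishes at $\eta=0$ and has derivative $nC(\eta)>0$. ■

**Corollary 2** *If $n\ge2$ and $F$ is not a point mass, then $R_{\rm bb}(\varepsilon)<R_{\rm opt}(\varepsilon)$ for all $\varepsilon\in(0,1/2)$. For fixed $F$ and $n$, their ratio tends to $1$ as $\varepsilon\to0$.*

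**Proof:** The signs $z_1,z_2$ have covariance $\mathrm{Var}(b)>0$, so $\kappa_1>\kappa_0$ and $C$ is strictly decreasing. Hence $2\varepsilon C(2\varepsilon)<\int_0^{2\varepsilon}C$.

Both rates are at most $2\varepsilon\kappa_{n-1}$. By Eq. (2), the minimizers of $J$ have error tending to $0$ with $\varepsilon$, so their weak limits are supported on $\{\pm1\}$. Thus $\mathbb E\kappa(\beta_1)\to\kappa_{n-1}$, and Eq. (2) gives $R_{\rm bb}\ge(2-o(1))\varepsilon\kappa_{n-1}$. ■

### 3.2 How Much Pruning Can Help

Our main result is that $d/R_{\rm bb}$ is the label complexity of black-box learning.

**Theorem 3** *Fix $F$, $n$, $\varepsilon\in(0,1/2)$ and $\gamma,\delta\in(0,1)$. There is $c>0$ such that the following hold for all large $d$.*

*(a) If $m\ge(1+\gamma)d/R_{\rm bb}(\varepsilon)$, then some black-box learner making $O(d)$ Gibbs calls has error at most $\varepsilon$ with probability at least $1-\delta$, for all $\mathcal H,f,p$.*

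*(b) If $m\le(1-\gamma)d/R_{\rm bb}(\varepsilon)$, then for every black-box learner making at most $e^{cd}$ calls of either kind, there are $\mathcal H,f,p$ on which its error exceeds $\varepsilon$ with probability at least $1-\delta$.*

The learner in (a) is a soft form of pruning. It keeps a calibrated predictor, grades each teacher against it, and gives the teacher's $i$-th label the weight $\operatorname{artanh}\beta_i$.

### 3.3 Pruning Can Fail to Start

The next example concerns the quantity that [DS09] aims to reduce, the average error rate of the retained teachers. Here we allow unequal and growing workloads.

**Theorem 4** *Fix $F$ and $\gamma\in(0,1)$. Let $p$ be uniform on $\lceil d^3\rceil$ points, let $\mathcal H$ consist of $\lfloor e^d\rfloor$ independent uniformly random classifiers, and let $f$ be a random member. Fix any assignment of the $m$ examples to teachers in which each teacher receives at most $n=o(d)$. There is $c=c(F,\gamma)>0$ such that, as $d\to\infty$:*

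*(a) Suppose $m\le(1-\gamma)d/\kappa(\mu)$, and a black-box learner makes at most $e^{cd/n}$ calls. Then its classifier has expected error $1/2\pm o(1)$. Any nonempty set of teachers that it retains has expected average error rate $(1-\mu)/2\pm o(1)$, the same as the whole crowd.*

*(b) If $m=\lceil(1+\gamma)d/\kappa(\mu)\rceil$, then one unweighted ERM call on the unpruned data returns $f$ with probability $1-o(1)$.*

*(c) If $n$ is fixed and $\lceil(1+\gamma)d/\Gamma_n\rceil$ teachers give $n$ labels each, then a tailored learner finds $f$ with probability $1-o(1)$.*

On this class, black-box pruning becomes possible only when it is no longer needed. The information is available earlier, since $\Gamma_n/n>\kappa(\mu)$ under the assumptions of Corollary 2.

Parts (a) and (b) cover the uniformly random assignment of [DS09], where the largest workload is $O(\log d)$ with high probability. They do not contradict that paper, whose guarantees take effect as $m$ grows for a fixed learning problem.

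### 3.4 Tailoring Helps More

**Theorem 5** *Fix $F$, $n$, $\varepsilon\in(0,1/2)$ and $\gamma,\delta\in(0,1)$. The following hold for all large $d$.*

*(a) If $m\ge(1+\gamma)d/R_{\rm opt}(\varepsilon)$, then for every $\mathcal H$ some tailored learner has error at most $\varepsilon$ with probability at least $1-\delta$, for all $f,p$.*

*(b) If $m\le(1-\gamma)d/R_{\rm opt}(\varepsilon)$, then there are $\mathcal H$ and $p$ such that every learner, for some $f$, has error above $\varepsilon$ with probability at least $1-\delta$.*

The price of treating training as a black box is therefore exactly $R_{\rm opt}/R_{\rm bb}$. Sec. 5 shows how large it can be.

### 3.5 Training Only Twice

Consider the following sample-split form of the procedure of [DS09], for $n\ge2$ and even $k$. Run ERM on the first labels of half of the teachers, obtaining $g$. In the other half, prune each teacher whose first label disagrees with $g$. Then run ERM on the second labels of the survivors. This procedure does not need to know $F$.

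**Theorem 6** *The procedure has error at most $\varepsilon$ with probability at least $1-\delta$ if*
$$k\ge128\Big(d+\ln\frac2\delta\Big)\Big(\frac1{\mu^2}+\frac1{\varepsilon(\mu+q)^2}\Big).$$
*For $d\ge\ln(2/\delta)$, this amounts to $O(n2^n)\cdot d/R_{\rm bb}(\varepsilon)$ labels, with an absolute implied constant.*

**Proof:** Suppose each of $k/2$ independent teachers supplies, with probability at least $\eta$, an example on which $h\neq f$, and that the label of such an example has reliability at least $\theta$. By Chernoff's bound, $h$ scores at least as well as $f$ with probability at most
$$\big(1-\eta+\eta\sqrt{1-\theta^2}\big)^{k/2}\le e^{-k\eta\theta^2/4}.$$
Take $\eta=1/4$ and $\theta=\mu$. A union bound shows that $\rho=\mathbb E[fg]\ge1/2$, except with probability $\delta/2$.

In that case, a teacher in the second half survives with probability $(1+\rho\mu)/2\ge1/2$. A survivor has mean reliability $(\mu+\rho q)/(1+\rho\mu)\ge(\mu+q)/4$. Applying the bound again with $\eta=\varepsilon/2$ proves the first claim.

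For the second claim, Thm. 1 gives $R_{\rm bb}\le\min\{\mu^2,2\varepsilon\Gamma_n\}$. Here $\Gamma_n$ is the relative entropy of $(z_1,\dots,z_n)$ from the uniform law. It is at most the $\chi^2$ divergence, which is $\sum_{j\ge1}\binom nj(\mathbb Eb^j)^2\le2^n(\mu+q)^2$. ■

So for bounded $n$, no subexponential amount of retraining beats two ERM calls by more than a constant factor in the worst case, whatever the crowd and the accuracy.

## 4 Proofs of Results from Sec. 3

We use two scores. For $g,\pi\in[-1,1]^n$, let $\pi^{i\to g_i}$ be $\pi$ with its $i$-th entry replaced by $g_i$, and set
$$s_{\rm bb}(g;\pi,y)=\sum_{i=1}^n\ln\frac{Q(y|\pi^{i\to g_i})}{Q(y|\pi)},\qquad s_{\rm opt}(g;\pi,y)=\ln\frac{Q(y|g)}{Q(y|\pi)}.$$
With $L=n/Q_0$, both have the following properties.

- **(S1)** $|s|\le L$, and $s$ is $L$-Lipschitz in each $g_i$.
- **(S2)** $e^s$ is affine in each $g_i$.
- **(S3)** $\sum_yQ(y|\pi)\,s(g;\pi,y)\le0$ for all $g,\pi$, since relative entropy is nonnegative.
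- **(S4)** The mean $\bar s(\nu)$ of $s(V;\pi,Y)$ in the $\nu$-experiment is $nJ(\nu)$ for $s_{\rm bb}$ and $nK(\nu)$ for $s_{\rm opt}$.

We write $x_t,y_t$ for the vectors of teacher $t$, and apply functions to $x_t$ coordinatewise.

### 4.1 Lower Bounds

A *halfspace* is a set $\{h\in\{\pm1\}^M:a\cdot h\ge a_0\}$. The first lemma says that halfspaces can distinguish a blockwise independent law from a product law only as well as its one-dimensional marginals allow.

**Lemma 7** *Fix $\sigma\in(0,1]$ and $\tau,\rho>0$. There is $c'>0$ such that the following holds for all large $d$, all $M\le d^4$ and all $n$. Let $\Pi$ be a product law on $\{\pm1\}^M$ with means $|\pi_x|\le1-\sigma$. Let $W$ be a law under which the coordinates split into independent blocks of size at most $n$, and whose mean $\bar w$ differs from $\pi$ in at most $\rho d$ coordinates. Put $\Lambda=\sum_x\mathrm{kl}(\bar w_x,\pi_x)$. Then every halfspace $A$ with $W(A)\ge e^{-c'd/n}$ has*
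$$\Pi(A)\ge e^{-\Lambda-\tau d}.$$

**Proof:** We construct a product law $U$ whose mean is near $\bar w$ and which gives $A$ polynomially large mass. We then compare $U$ with $\Pi$.

*Step 1.* Let $u=\mathbb E_W[h\mid A]$, so that $a\cdot u\ge a_0$. For a unit vector $v$, a block $B$ contributes to $v\cdot h$ a term with range at most $2\sqrt n\|v_B\|_2$. By Jensen's inequality and Hoeffding's lemma, for $\lambda>0$,
$$e^{\lambda v\cdot(u-\bar w)}\le\frac{\mathbb E_We^{\lambda v\cdot(h-\bar w)}}{W(A)}\le e^{\lambda^2n/2+c'd/n}.$$
Optimizing over $\lambda$ and $v$ gives $\|u-\bar w\|_2\le\sqrt{2c'd}$.

Round each $u_x$ to an adjacent multiple of $1/M$, in the direction that does not decrease $a_xu_x$. The result $u'\in[-1,1]^M$ satisfies $a\cdot u'\ge a_0$ and
$$\|u'-\bar w\|_2\le\sqrt{2c'd}+1.\tag{3}$$
Let $U$ be the product law with mean $u'$.

*Step 2.* Under $U$, every nonconstant coordinate has variance at least $1/M$, and fourth central moment at most four times its variance. Thus $\xi=a\cdot(h-u')$ satisfies $\mathbb E\xi^4\le4M(\mathbb E\xi^2)^2$. If $\xi\equiv0$, then $U(A)=1$. Otherwise, since $\mathbb E\xi=0$, the Hölder and Cauchy–Schwarz inequalities give
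$$\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\le\mathbb E|\xi|=2\,\mathbb E\xi_+\le2\sqrt{\mathbb E\xi^2\,\Pr(\xi>0)}.$$
In both cases $U(A)\ge1/(16M)$.

*Step 3.* For $r\in(0,1]$, consider the Rényi divergence
$$D_r(u,v)=\frac1r\ln\sum_{\pm}\Big(\frac{1\pm u}2\Big)^{1+r}\Big(\frac{1\pm v}2\Big)^{-r}.$$
Hölder's inequality, applied to $U(A)=\mathbb E_\Pi[\mathbf 1_A\,U/\Pi]$, gives
$$\ln\Pi(A)\ge\frac{1+r}r\ln U(A)-\sum_xD_r(u'_x,\pi_x).\tag{4}$$
On $[-1,1]\times[\sigma-1,1-\sigma]$, the functions $D_r$ decrease to $\mathrm{kl}$ as $r\downarrow0$, uniformly by Dini's theorem. Fix $r$ such that $D_r\le\mathrm{kl}+\tau/(3\rho)$ there. On this set $D_r$ is Lipschitz in $u$, say with constant $L_r$. It also satisfies $D_r\le D_1\le(u-v)^2/\sigma$.

Use the Lipschitz bound where $\bar w_x\ne\pi_x$, and the quadratic bound elsewhere:
$$\sum_xD_r(u'_x,\pi_x)\le\Lambda+\frac{\tau d}3+L_r\sqrt{\rho d}\,\|u'-\bar w\|_2+\frac{\|u'-\bar w\|_2^2}\sigma.$$
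By Eq. (3), this is at most $\Lambda+2\tau d/3$ if $c'$ is small and $d$ is large. The first term in Eq. (4) is at least $-O(\ln d)$, and the lemma follows. ■

**The hard classes.** Let $\nu$ be a finitely supported hint with rational masses, supported in $[\sigma-1,1-\sigma]$ for some $\sigma>0$. Let $M$ be the least multiple of the common denominator with $M\ge d^3$. Take $p$ uniform on $\mathcal X=\{1,\dots,M\}$, and fix a function $\pi$ on $\mathcal X$ whose law under $p$ is $\nu$. Let $\Pi$ be the product law with means $\pi(x)$.

The class $\mathcal H$ consists of $N=\lfloor e^d\rfloor$ independent draws from $\Pi$. A uniformly random one is the target $f$, and the others are *decoys*. We treat $\mathcal H$ as a list. This is harmless, since its members are distinct except with probability $N^2(1-\sigma/2)^M=o(1)$.

For $m=O(d)$, the sampled instances are distinct except with probability $m^2/M=o(1)$. When they are distinct, the posterior law $W$ of $f$ given $S$ has one independent block for each teacher. The unsampled coordinates remain independent with their prior means. Let $\Lambda(S)$ be the corresponding sum in Lemma 7.

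The *decoy run* of a learner receives the real sample $S$, but its calls are answered using only the decoys. We impose the learner's call budget on this run as well.

**Lemma 8** *Fix $\nu$ as above, $\rho>0$ and $\gamma\in(0,1)$. Suppose that $m\le\rho d$, that workloads are at most $n=o(d)$, and that $\Lambda(S)\le(1-\gamma)d$ with probability $1-o(1)$. There is $c=c(\sigma,\rho,\gamma)>0$ such that, for any learner making at most $e^{cd/n}$ calls, the real run and the decoy run can be coupled to agree with probability $1-o(1)$.*

**Proof:** Put $\theta=e^{-(1-\gamma/2)d}$. By Sauer's lemma, there are at most $2^{(M+1)^2}$ halfspaces. A halfspace of $\Pi$-mass at least $\theta$ contains fewer than $(N-1)\theta/2$ decoys with probability at most $e^{-(N-1)\theta/8}$. This is doubly exponentially small in $d$. So with probability $1-o(1)$, every such halfspace contains at least $e^{\gamma d/2}/4$ decoys.

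Condition on such decoys, on a sample with distinct instances and $\Lambda(S)\le(1-\gamma)d$, and on the entire decoy run. The conditional law of $f$ is still $W$.

Fix a call $a$ of the decoy run, and let $A(h)=\{h':a\cdot h'\ge a\cdot h\}$. Consider the set of $h$ with $\Pi(A(h))<\theta$. If nonempty, it lies inside $A(h_0)$, where $h_0$ is its member of smallest score. Lemma 7 with $\tau=\gamma/2$ then shows that this set has $W$-mass less than $e^{-c'd/n}$.

If $f$ is outside this set, at least $e^{\gamma d/2}/4$ decoys score as well as $f$. The real trainer, of either kind, then returns $f$ with probability at most $4e^{-\gamma d/2}$.

Conditioned on not returning $f$, the real trainer has the same law as the decoy trainer. So we may couple the runs by tossing, at each call of the decoy run, a coin for whether the real trainer returns $f$. The runs agree unless some coin succeeds. That has probability at most
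$$e^{cd/n}\big(e^{-c'd/n}+4e^{-\gamma d/2}\big),$$
which is $o(1)$ for $c=\frac12\min\{c',\gamma/2\}$. ■

**Proof of Thm. 3(b):** A learner can ignore teachers, so we may take $m$ as large as allowed. Take a minimizer of $J$, shrink it slightly towards $0$, and discretize it. By continuity, this yields a hint $\nu$ of the above form with $\mathrm{err}(\nu)>\varepsilon$ and $mJ(\nu)\le(1-2\gamma/3)d$.

The triples $(\pi(x_t),f(x_t),y_t)$ can be coupled with $k$ independent $\nu$-experiments, so that they agree whenever the instances are distinct. In these experiments, $\Lambda$ is a sum of $k$ bounded i.i.d. terms. Each has the form $\sum_i\mathrm{kl}(\mathbb E[V_i|\pi,Y],\pi_i)$ and has mean $nJ(\nu)$. Hence $\Lambda(S)\le(1-\gamma/2)d$ with probability $1-o(1)$, and Lemma 8 applies.

Given $S$ and the decoy run, the output misclassifies each unsampled $x$ independently, with probability at least $(1-|\pi(x)|)/2$. Since $m=o(M)$, its error exceeds $\varepsilon$ with probability $1-o(1)$. The same then holds for the real run. Averaging gives a fixed pair $(\mathcal H,f)$. ■

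**Proof of Thm. 4:** This is the construction with $\pi\equiv0$. Condition on the instances being distinct. The labels are then uniform signs, independent of all the $b_t$ and $z_{t,i}$.

For (a), the posterior mean of $f(x_{t,i})$ is $\mu y_{t,i}$. So $\Lambda(S)=m\kappa(\mu)$, and Lemma 8 applies. The decoy run is independent of the reliabilities and of $f$ off the sample. Both claims follow.

Parts (b) and (c) are Shannon's random coding argument. For (b), let $\ell(h)=\sum_{t,i}\ln(1+\mu y_{t,i}h(x_{t,i}))$, which ERM maximizes. For (c), let the learner maximize $\ell(h)=\sum_t\ln(2^nQ(y_t|h(x_t)))$.

In both cases a decoy has $\mathbb E[e^{\ell(h)}|S]=1$. So all decoys have $\ell(h)\le(1+\gamma/2)d$, except with probability $e^{-\gamma d/2}$. Meanwhile, $\ell(f)$ has mean at least $(1+\gamma)d$ and variance $O(mn)=o(d^2)$. Chebyshev's inequality completes the proof. ■

**Proof of Thm. 5(b):** Choose $\nu$ as in the proof of Thm. 3(b), with $K$ in place of $J$. Let $P_f$ be the law of $S$, and let $P_\pi$ be the law obtained by drawing each $y_t$ from $Q(\cdot|\pi(x_t))$ instead. The log-ratio $\ln(P_f/P_\pi)$ is the sum of the scores $s_{\rm opt}$ of $f$. By the same coupling and (S4), the event
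$$E=\{P_f(S)\le e^{(1-\gamma/2)d}P_\pi(S)\}$$
has probability $1-o(1)$.

Let $\eta=\mathrm{err}(\nu)-\varepsilon$, and fix an integer $r>1/\eta^2$. By Hoeffding's inequality, the probability that some classifier is within distance $\varepsilon$ of $r$ members of $\mathcal H$ is at most $2^MN^re^{-2rM\eta^2}=o(1)$.

We can therefore fix a class of $N$ distinct members that admits no such classifier, and for which $E$ still has probability $1-o(1)$ under a uniform target. For any learner with output $\hat g$,
$$\Pr(\text{error}\le\varepsilon,\ E)\le\frac{e^{(1-\gamma/2)d}}N\;\mathbb E_{S\sim P_\pi}\big|\{h\in\mathcal H:\Pr\nolimits_p(\hat g\ne h)\le\varepsilon\}\big|\le\frac{re^{(1-\gamma/2)d}}N=o(1).$$
Some target does no better than this average. ■

### 4.2 Upper Bounds

One argument proves both upper bounds. Let $(s,R)$ be either $(s_{\rm bb},R_{\rm bb})$ or $(s_{\rm opt},R_{\rm opt})$. By compactness and continuity, $R(\varepsilon-\zeta)\to R(\varepsilon)$ as $\zeta\downarrow0$. Fix $\zeta\in(0,\varepsilon)$ such that
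$$(1+\gamma)\big(R(\varepsilon-\zeta)-8L\zeta\big)>R(\varepsilon).\tag{5}$$
Let $G\subset[-1,1]$ be a finite grid containing $0$ and $\pm1$, with spacing at most $\zeta^2/16$. Fix an integer $B$ such that
$$\ln2+L\sqrt{B(4|G|)^n}\le BnL\zeta.\tag{6}$$
None of these choices depends on $d$.

We need estimates of $\mathbb E_p[\phi f+\phi']$ for adaptively chosen $\phi,\phi':\mathcal X\to[-1,1]$. Each is the mean of the bounded function $\phi(x)y/\mu+\phi'(x)$ of one labeled example. We use the following result of Bassily et al. [BNS+16].

> For any fixed tolerance and failure probability, there is a mechanism that takes $\tilde O(\sqrt T)$ i.i.d. samples from an arbitrary distribution and estimates the means of $T$ adaptively chosen $[0,1]$-valued functions. Except with the given probability, all the estimates are within the tolerance.

We will need $O(d)$ estimates, with tolerance $\zeta/4$ and failure probability $\delta/2$. One label from each of $\lceil d^{2/3}\rceil$ held-out teachers suffices. In the analysis, we replace any inaccurate estimate by the true value. This changes the run with probability at most $\delta/2$.

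Given a predictor $\pi:\mathcal X\to G$, say that a classifier $h$ *passes* if
$$\sum_{u\in G}\big|\mathbb E_p[\mathbf 1(\pi=u)(f-u)h]\big|\le\zeta.$$
The next lemma is a version of the multicalibration procedure of [HKRR18].

**Lemma 9** *Let $w$ be a distribution on $\mathcal H$. Using $O(1)$ draws from $w$ and $O(1)$ estimates, we can find $\pi:\mathcal X\to G$ for which the constant classifier $1$ passes and, with probability at least $1-\zeta$, the hypotheses that do not pass have $w$-mass at most $e^{-BL}$.*

**Proof:** Start from $\pi\equiv0$ and repeat the following. Draw $\ell$ fresh hypotheses from $w$. For each $h$ among them and for $h\equiv1$, and for each $\chi:G\to\{\pm1\}$, estimate $\mathbb E_p[\phi(f-\pi)]$, where $\phi=\chi(\pi)h$. If no estimate exceeds $3\zeta/4$, return $\pi$. Otherwise, add $\zeta\phi/2$ to $\pi$ for an offending $\phi$, clip to $[-1,1]$, and round to the nearest point of $G$.

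An offending $\phi$ has true value at least $\zeta/2$, so the addition lowers $\mathbb E_p(f-\pi)^2$ by at least $\zeta^2/4$. Clipping does not raise this quantity, and rounding raises it by at most $\zeta^2/8$. There are thus at most $8/\zeta^2$ updates.

At termination, every classifier in the last test passes. The probability of stopping while more than $e^{-BL}$ of the mass fails is at most $(8/\zeta^2+1)(1-e^{-BL})^\ell$. This is at most $\zeta$ for a large constant $\ell$. ■

A passing hypothesis knows almost nothing about $f$ beyond $\pi$. We now show that such hypotheses gain almost no weight from new teachers, while $f$ gains at the full rate.

**Lemma 10** *Let $\pi:\mathcal X\to G$ have law $\nu$ under $p$. Suppose that $1$ passes, and that the hypotheses that do not pass have $w$-mass at most $e^{-BL}$. For $B$ fresh teachers, put*
$$\Sigma(h)=\sum_{t=1}^Bs(h(x_t);\pi(x_t),y_t),\qquad\Delta=\Sigma(f)-\ln\sum_hw(h)e^{\Sigma(h)}.$$
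*Then $\mathbb E\Delta\ge B(\bar s(\nu)-5nL\zeta)$.*

**Proof:** Let $O_t=(\pi(x_t),f(x_t),y_t)$, which takes at most $(4|G|)^n$ values. Since $1$ passes, the law of $(\pi(x),f(x))$ is within $\ell_1$ distance $\zeta$ of that of $(\pi_1,V_1)$ in the $\nu$-experiment. So the law of $O_t$ is within $n\zeta$ of that of $(\pi,V,Y)$. By (S1),
$$\mathbb E\Sigma(f)\ge B(\bar s(\nu)-nL\zeta).\tag{7}$$

For a hypothesis $h$, let $g_h(u,v)=\mathbb E_p[h\mid\pi=u,f=v]$ and $g_h(u)=\mathbb E_p[h\mid\pi=u]$, taken to be $0$ on null events. Given $O=(O_1,\dots,O_B)$, the values $h(x_{t,i})$ are independent, with means $g_h(\pi(x_{t,i}),f(x_{t,i}))$. By (S2),
$$\mathbb E[e^{\Sigma(h)}\mid O]=\exp\sum_t\psi_h(O_t),\qquad\psi_h(O_t)=s\big(g_h(\pi(x_t),f(x_t));\pi(x_t),y_t\big).$$

Suppose that $h$ passes. Since $\mathbb E_p[\mathbf 1(\pi=u)(h-g_h(u))]=0$, we have
$$\Pr(\pi=u,f=v)\big(g_h(u,v)-g_h(u)\big)=\tfrac v2\,\mathbb E_p\big[\mathbf 1(\pi=u)(f-u)(h-g_h(u))\big].$$
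Summing absolute values over $u$ and $v$ gives $\mathbb E_p|g_h(\pi,f)-g_h(\pi)|\le2\zeta$.

Replacing $g_h(\pi,f)$ by $g_h(\pi)$ thus changes $\mathbb E\psi_h$ by at most $2nL\zeta$. Passing to the $\nu$-experiment changes it by at most a further $nL\zeta$. The resulting expectation is nonpositive by (S3). Hence $\mathbb E\psi_h\le3nL\zeta$.

Let $D$ be the $\ell_1$ distance between the empirical law of $O_1,\dots,O_B$ and their true law. By Cauchy–Schwarz, $\mathbb ED\le\sqrt{(4|G|)^n/B}$. Simultaneously for all passing $h$,
$$\sum_t\psi_h(O_t)\le3BnL\zeta+BLD.$$
The other hypotheses contribute at most $e^{-BL}e^{BL}=1$ to $\sum_hw(h)e^{\Sigma(h)}$. By Jensen's inequality,
$$\mathbb E\Big[\ln\sum_hw(h)e^{\Sigma(h)}\,\Big|\,O\Big]\le\ln2+3BnL\zeta+BLD.$$
Take expectations and combine with Eqs. (6) and (7). ■

**Proof of Thms. 3(a) and 5(a):** Discard surplus teachers, so that $m=(1+\gamma)d/R(\varepsilon)+O(1)$. Set aside the held-out teachers, and split the rest into $T$ groups of $B$, so that $TBn=m-o(d)$. Start with $w$ uniform on $\mathcal H$. In each of $T$ rounds:

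1. Compute $\pi$ from $w$ by Lemma 9.
2. Estimate the error of $\mathrm{sign}(\pi)$, where $\mathrm{sign}(0)=1$. If the estimate is at most $\varepsilon-\zeta/4$, output this classifier and stop.
3. Otherwise, use the next group to update $w(h)\propto w(h)e^{\Sigma(h)}$.

Any output has error at most $\varepsilon$, so it remains to show that the algorithm stops.

If step 3 is reached, $\mathrm{sign}(\pi)$ has error above $\varepsilon-\zeta/2$. Since $1$ passes, $\mathbb E_p[f\,\mathrm{sign}(\pi)]\ge\mathbb E_p|\pi|-\zeta$. So the law $\nu$ of $\pi$ has $\mathrm{err}(\nu)\ge\varepsilon-\zeta$, and (S4) gives $\bar s(\nu)\ge nR(\varepsilon-\zeta)$.

Let $\Delta_j$ be the increase of $\ln w(f)$ in round $j$ if step 3 is executed in that round, and let $\Delta_j=BL$ otherwise. Then $|\Delta_j|\le2BL$. Also $nR(\varepsilon-\zeta)\le L$, by (S1) and (S4). The exceptional event of Lemma 9 costs at most $3BL\zeta$ in expectation, so Lemma 10 gives
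$$\mathbb E[\Delta_j\mid\text{earlier rounds}]\ge Bn\big(R(\varepsilon-\zeta)-8L\zeta\big).$$
By Eq. (5) and Azuma's inequality, $\sum_j\Delta_j>d$ with probability $1-o(1)$, uniformly in $\mathcal H,f,p$. If the algorithm never stopped, this sum would be the total increase of $\ln w(f)$, which is at most $\ln|\mathcal H|\le d$. So it stops with probability $1-o(1)$.

Finally, we check that the algorithm with $s_{\rm bb}$ is black-box. For $v\in\{\pm1\}^n$,
$$s_{\rm bb}(v;\pi,y)=\sum_i\ln\frac{1+\beta_iy_iv_i}{1+\beta_iy_i\pi_i}=\sum_iv_iy_i\operatorname{artanh}\beta_i+(\text{a term free of }v),$$
where $\beta_i\in(-1,1)$ is the function of $(\pi,y)$ defined in Subsection 3.1. So $w(h)\propto e^{a\cdot h}$ for a known $a$ at all times. Each draw from $w$ is one Gibbs call, and there are $O(T)=O(d)$ of them. ■

## 5 Examples

**Experts among spammers.** Let a teacher be perfect with probability $\alpha$, and answer at random otherwise. Fix $n$ and let $\alpha\to0$. Uniformly over hints,
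$$\beta_1=\alpha\prod_{j\ge2}(1+\pi_jY_j)+O(\alpha^2),$$
and the law of $Y$ given $\pi$ is within total variation $\alpha$ of uniform. Put $v=\mathbb E\pi_1^2$. Since $\kappa(u)=u^2/2+O(u^4)$, Eq. (1) gives
$$J(\nu)=\frac{\alpha^2}2(1-v)(1+v)^{n-1}+O(\alpha^3).$$
Under the constraint $\mathrm{err}(\nu)\ge\varepsilon$, the value $v$ ranges over $[0,1-2\varepsilon]$. The leading term is log-concave in $v$, so its minimum is at an endpoint. The same expansion gives $\kappa_j=2^j\alpha^2/2+O(\alpha^3)$, and hence $C(\eta)=(2-\eta)^{n-1}\alpha^2/2+O(\alpha^3)$. Therefore
$$R_{\rm bb}=\frac{\alpha^2}2\min\{1,\ 2\varepsilon(2-2\varepsilon)^{n-1}\}+O(\alpha^3),\qquad R_{\rm opt}=\frac{\alpha^2}2\cdot\frac{2^n-(2-2\varepsilon)^n}n+O(\alpha^3).$$

Once $2\varepsilon(2-2\varepsilon)^{n-1}\ge1$, larger workloads give a black-box learner nothing more at leading order. A tailored learner keeps gaining, by a factor asymptotic to $2^n/n$. For instance, take $\varepsilon=0.1$ and $n=14$, one of the workloads in the experiments of [DS09]. The ratio of the rates then tends to about $900$ as $\alpha\to0$.

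**A nearly uniform crowd.** Theorem 4 of [DS09] studies error rates that are uniform on $[0,1]$. Tilt that crowd slightly, so that $b$ has density $(1+3\mu b)/2$ with $0<\mu\le1/3$. Then $q=1/3$. The sign $z_1z_2$ has mean $q$, so data processing gives
$$\kappa_1\ge\Gamma_2/2\ge\kappa(q)/2\ge1/36.$$
For $n\ge2$ and $\eta\le1/2$, we have $C(\eta)\ge\kappa_1/2$. So for $\varepsilon\le1/4$, Thm. 1 gives
$$R_{\rm opt}\ge\varepsilon/36,\qquad R_{\rm bb}\le\mu^2.$$
The ratio is unbounded as $\mu\to0$, even with two labels per teacher.

## 6 Conclusions and Future Research

For finite classes and uniform-noise teachers, we have identified the worst-case limit of pruning and retraining. At bounded workloads, a two-call version of the procedure of Dekel and Shamir is within a constant factor of that limit, and calibrated soft weights attain it. Tailored learners can do better by an arbitrarily large factor.

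Several questions remain. Our exact upper bound uses Gibbs calls and knowledge of $F$, and we do not know whether ERM calls alone attain the same constant. Our hard classes are random, so the results do not decide whether a similar gap exists for the kernel classifiers used in [DS09]. It would also be interesting to find the corresponding rates when a teacher's errors depend on the instance.
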